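# OPTIMAL MODERATE DEVIATIONS FOR QUANTILE ESTIMATION UNDER m-DEPENDENCE

Claude

*Autonomous unpublished manuscript*

Consider a stationary $m$-dependent sequence, with $m$ known, whose continuous marginal distribution has a positive continuous density near its $p$-quantile. We construct an order statistic of data-dependent rank that satisfies a moderate deviation principle in which the long-run variance $\delta^*$ of the sample quantile is replaced by a constant $\delta_{\rm e}\le\delta^*$. We characterize equality and show that $\delta_{\rm e}/\delta^*$ can be arbitrarily small. At every law whose joint densities satisfy a positivity and exponential forgetting condition, we prove that no estimator has a better exponent or a smaller asymptotic variance, in the local minimax sense. The main step is to determine the tangent space of the set of all stationary $m$-dependent laws at such a point.

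**Keywords:** moderate deviation, order statistics, sample quantiles, semiparametric efficiency, stationary $m$-dependent sequences, tangent space

## 1. INTRODUCTION

A moderate deviation exponent measures how many observations an estimator needs to reach a given accuracy with high confidence. Once the exponent of the sample quantile is known, one wants to know whether it can be improved, and by how much. We study this question for $m$-dependent data.

Fix $m\ge1$. Let $\mathcal M_m$ be the set of laws of stationary real sequences $\{X_i,i\in\mathbb Z\}$ for which $\{X_i,i\le0\}$ and $\{X_i,i>m\}$ are independent. Write $F$ for the marginal distribution and $\xi_p=\inf\{x:F(x)\ge p\}$, where $0<p<1$. The sample $X_1,\dots,X_n$ has empirical distribution function $F_n$, order statistics $X_{(1)}\le\dots\le X_{(n)}$ and sample quantile $\hat\xi_{np}=X_{(\lceil np\rceil)}$. Our standing assumption is

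**(A)** $P\in\mathcal M_m$, $F$ is continuous, and $F$ has a continuous density $f$ near $\xi_p$ with $f(\xi_p)>0$. The sequence $b_n$ satisfies $b_n\to\infty$ and $b_n/\sqrt n\to0$.

Put $\eta_i=I(X_i\le\xi_p)-p$ and $\delta^*=\sum_{|i|\le m}E\eta_0\eta_i$. Sen [18] proved asymptotic normality of $\hat\xi_{np}$ under $m$-dependence. Xu and Miao [21] found its moderate deviations for independent samples, and Wu, Wang and Hu [20] proved the following extension.

**THEOREM 1.1** ([20]): *Under (A), if $k=np+o(b_n\sqrt n)$ and $r>0$, then*
$$\lim_{n\to\infty}\frac1{b_n^2}\log P\Big(\frac{\sqrt n}{b_n}|X_{(k)}-\xi_p|\ge r\Big)=-\frac{f^2(\xi_p)r^2}{2\delta^*}.$$

Finer approximations under dependence are available for sample quantiles (Lahiri and Sun [12]) and for partial sums (Jirak [11]). They describe a given statistic and do not compare it with competitors.

Efficiency has been studied in other models. Empirical estimators are efficient in the nonparametric i.i.d. model and in the nonparametric Markov chain model (Penev [13], Greenwood and Wefelmeyer [6]). They can be improved in Gaussian moving average models (Porat [14]) and in linear models with independent innovations (Schick and Wefelmeyer [16]), where a representation of the data is assumed. To our knowledge, the efficiency bound for $\mathcal M_m$ has not been determined.

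We show that $m$-dependence alone can be used to improve Theorem 1.1. Sample covariances across a gap of $m$ sites estimate zero, so they can serve as control variates. This is the idea of the generalized method of moments (Hansen [8]), whose optimality for independent data is due to Chamberlain [3].

The harder task is to show that nothing more can be gained, which we do under condition (R) below. It requires a rich supply of nearby laws that are *exactly* $m$-dependent. Mixing and exponential tilting destroy this property in general. Nor can one simply perturb an underlying i.i.d. sequence, since an $m$-dependent sequence need not be a function of finite blocks of one (see Holroyd and Liggett [10]).

Section 2 states the results, and Section 3 derives them from a lemma on the tangent space of $\mathcal M_m$. That lemma is proved in Section 4. The letters $c,C$ denote positive constants that may change from line to line.

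## 2. MAIN RESULTS

Let $\sigma$ be the shift and $\mathcal L$ the space of bounded functions of finitely many coordinates. Define
$$\langle g,h\rangle=\sum_{j\in\mathbb Z}\operatorname{Cov}(g,h\circ\sigma^j),\qquad\|h\|^2=\langle h,h\rangle .$$
Thus $\delta^*=\|\eta_0\|^2$. The ordinary $L^2$ norm is written $\|\cdot\|_2$. Let $\mathcal N$ be the linear span of the products $(u-Eu)(v-Ev)$, where $u\in\mathcal L$ depends on $\{X_i,i\le0\}$ and $v\in\mathcal L$ on $\{X_i,i>m\}$. Set
$$\delta_{\rm e}=\inf_{h\in\mathcal N}\|\eta_0-h\|^2\le\delta^*. \tag{2.1}$$

We now define the estimator. List as $(u_k,v_k)$, $k\ge1$, all such pairs consisting of indicators of rectangles with rational corners. By inserting constant pairs, arrange that the $k$th pair involves only $X_{-k},\dots,X_{m+k}$. Choose integers $K=K_n\to\infty$ with $K_n\le\log(\sqrt n/b_n)$ for large $n$. Let $\overline h$ be the average of $h\circ\sigma^i$ over $3(K+m)<i\le n-3(K+m)$. Treating $\hat\xi_{np},\overline{u_k},\overline{v_k}$ as constants when shifting, put
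$$\hat h_0=I(X_0\le\hat\xi_{np})-p,\qquad \hat h_k=(u_k-\overline{u_k})(v_k-\overline{v_k}),\qquad \hat\Gamma_{jk}=\sum_{|i|\le2(K+m)}\overline{\hat h_j\,(\hat h_k\circ\sigma^i)} .$$
With $\hat\Gamma=(\hat\Gamma_{jk})_{1\le j,k\le K}$ and $\hat\gamma=(\hat\Gamma_{j0})_{1\le j\le K}$, let $\hat\lambda=(\hat\Gamma+K^{-1}\mathrm{Id})^{-1}\hat\gamma$, or $0$ if the inverse does not exist. The estimator is
$$\tilde\xi_{np}=X_{(\lceil n\hat p\rceil)},\qquad\hat p=p+\sum_{k=1}^K\hat\lambda_k\big(\overline{u_kv_k}-\overline{u_k}\;\overline{v_k}\big), \tag{2.2}$$
with the rank truncated to $[1,n]$. It does not depend on $P$.

To exclude superefficiency at a single law, we measure risks on neighborhoods. Let $B_\varepsilon$ consist of the $Q\in\mathcal M_m$ with
$$\Big\|\frac{dF_Q}{dF}-1\Big\|_\infty+\sum_{k\ge1}2^{-k}\|Q^{(k)}-P^{(k)}\|_{TV}<\varepsilon,$$
where $F_Q$ is the marginal of $Q$ and $Q^{(k)}$ is the law of $k$ consecutive observations. Fix $r>0$ and a bounded, continuous, even loss $\omega\ge0$ that is nondecreasing on $[0,\infty)$. For an estimator $T_n$, put
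$$R_n^\varepsilon(T_n)=\frac1{b_n^2}\log\sup_{Q\in B_\varepsilon}Q\Big(\frac{\sqrt n}{b_n}|T_n-\xi_p(Q)|\ge r\Big),\qquad \Omega_n^\varepsilon(T_n)=\sup_{Q\in B_\varepsilon}E_Q\,\omega\big(\sqrt n(T_n-\xi_p(Q))\big).$$
Let $G\sim N(0,\delta_{\rm e}/f^2(\xi_p))$, and read $-1/0$ as $-\infty$.

**THEOREM 2.1:** *Under (A), $\sqrt n(\tilde\xi_{np}-\xi_p)$ converges in distribution to $G$, and*
$$\lim_{n\to\infty}\frac1{b_n^2}\log P\Big(\frac{\sqrt n}{b_n}|\tilde\xi_{np}-\xi_p|\ge r\Big)=-\frac{f^2(\xi_p)r^2}{2\delta_{\rm e}} .$$
*Moreover,*
$$\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}R_n^\varepsilon(\tilde\xi_{np})\le-\frac{f^2(\xi_p)r^2}{2\delta_{\rm e}},\qquad\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\Omega_n^\varepsilon(\tilde\xi_{np})\le E\omega(G).$$

For the converse, call a finite real vector $x$ a *word*. Write $|x|$ for its length and $xy$ for concatenation.

**(R)** For every $n$, the vector $(X_1,\dots,X_n)$ has a positive density $\pi$ with respect to $F^{\otimes n}$. With $\pi(\emptyset)=1$, there are $C<\infty$ and $0<\theta<1$ such that, for almost all words $x,y,z$ of any lengths, including $|y|=0$,
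$$\Big|\log\frac{\pi(xyz)\,\pi(y)}{\pi(xy)\,\pi(yz)}\Big|\le C\theta^{|y|}.$$

**THEOREM 2.2:** *Under (A) and (R), $\delta_{\rm e}>0$. For every sequence of estimators $T_n=T_n(X_1,\dots,X_n)$ and every $\varepsilon>0$,*
$$\liminf_{n\to\infty}R_n^\varepsilon(T_n)\ge-\frac{f^2(\xi_p)r^2}{2\delta_{\rm e}},\qquad\liminf_{n\to\infty}\Omega_n^\varepsilon(T_n)\ge E\omega(G).$$
*Hence $\tilde\xi_{np}$ is locally asymptotically minimax at $P$ on both scales.*

The last theorem compares the new exponent with that of Theorem 1.1.

**THEOREM 2.3:** *(i) Under (A), $\delta_{\rm e}=\delta^*$ if and only if*
$$E\big(\eta_1+\dots+\eta_m\mid X_i,\ i\notin[1,m]\big)$$
*is the sum of a function of $\{X_i,i\le0\}$ and a function of $\{X_i,i>m\}$.*

*(ii) For all $m$, $p$, $F$ as in (A) and every $\gamma>0$, some $P\in\mathcal M_m$ with marginal $F$ satisfies (R), $\delta^*=p(1-p)$ and $\delta_{\rm e}<\gamma$. Without (R), one can have $\delta^*=p(1-p)$ and $\delta_{\rm e}=0$.*

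*Remark 1:* For independent data, $\delta_{\rm e}=\delta^*$. For $m=1$ and a Gaussian moving average with nonzero lag-one correlation, $\delta_{\rm e}<\delta^*$ for every $p$. Indeed, the conditional expectation in (i) is then a bounded nonconstant function of $U+V$, where $U$ and $V$ are nondegenerate Gaussian functions of the past and of the future. Such a function is not additive.

*Remark 2:* Condition (R) does not require the dependence to be small. Let $Y_i=(U_i,\dots,U_{i+m})$ with $U_i$ i.i.d. Given $Y$, let the $X_i$ be independent with $F$-densities $k(Y_i,\cdot)$, where $c\le k\le1/c$. Then (R) holds, by the usual filtering argument.

Indeed, since $\{Y_i,i>m\}$ is independent of $Y_0$, the density of a future word $z$ given $Y_0$ varies with $Y_0$ by a factor of at most $c^{-2m}$. For the same reason, given the observations, $Y$ is a Markov chain whose $(m+1)$-step kernels satisfy Doeblin's condition with constant $c^{2m}$. So the laws of $Y_0$ given the words $xy$ and $y$, both ending at time $0$, differ by at most $C\theta^{|y|}$ in total variation. These two facts give (R).

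*Remark 3:* Theorem 2.1 does not need (R). We do not prove optimality without (R), which excludes, for example, dependent Gaussian moving averages.

## 3. PROOFS OF MAIN RESULTS

We use two lemmas. The first combines an inequality of Hoeffding [9, Section 5] with the cumulant bound of Féray, Méliot and Nikeghbali [5, Chapter 9].

**LEMMA 3.1:** *Let $S$ be the sum of $N$ consecutive terms of a $q$-dependent sequence bounded by $1$ in absolute value. Then, for $y>0$,*
$$P(|S-ES|\ge Ny)\le2\exp\{-\lfloor N/(q+1)\rfloor y^2/2\}.$$
*The $j$th cumulant of $S$ is at most $2^{j-1}j^{j-2}N(2q+1)^{j-1}$ in absolute value.*

Let $H$ be the Hilbert space obtained from $(\mathcal L,\|\cdot\|)$ by identifying null elements and completing. If $h$ depends on $k$ consecutive coordinates, counting nonzero covariances gives
$$\|h\|^2\le2(k+m)\|h\|_2^2. \tag{3.1}$$
The second lemma, proved in Section 4, says that $\mathcal N^\perp\subset H$ is the tangent space of $\mathcal M_m$.

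**LEMMA 3.2:** *Let $P\in\mathcal M_m$ satisfy (R). There is a dense linear subspace $\mathcal T_0$ of $\mathcal N^\perp$ such that each $\tau\in\mathcal T_0$ admits a curve $\{Q_t,|t|\le t_0\}$ in $\mathcal M_m$, with $Q_0=P$, having the following properties.*

*(a) As $t\to0$, $Q_t^{(k)}\to P^{(k)}$ in total variation for each $k$. Also, $\frac d{dt}E_{Q_t}h|_{t=0}=\langle\tau,h\rangle$ for $h\in\mathcal L$.*

*(b) $dF_{Q_t}/dF=1+t\psi$ with $\psi$ bounded. Every bounded $\psi$ with $\int\psi\,dF=0$ occurs for some $\tau$.*

*(c) Let $Z_n(t)=dQ_t^{(n)}/dP^{(n)}$. There are variables $\Delta_n$, converging in law to $N(0,\|\tau\|^2)$ under $P$, such that whenever $t_n\to0$,*
$$\log Z_n(t_n)=\sqrt n\,t_n\Delta_n-\tfrac12nt_n^2\big(\|\tau\|^2+o_P(1)\big).$$

**Proof of Theorem 2.1:** By a diagonal argument, it suffices to work under arbitrary laws $P_n\in B_{\varepsilon_n}$ with $\varepsilon_n\to0$. Write $\xi_n=\xi_p(P_n)$, so that $\xi_n\to\xi_p$. Expectations and inner products now refer to $P_n$. Put
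$$h_0=I(X_0\le\xi_n)-p,\qquad h_k=(u_k-Eu_k)(v_k-Ev_k).$$
Define $\lambda$ like $\hat\lambda$, using $\Gamma_{jk}=\langle h_j,h_k\rangle$. Then $\lambda$ minimizes
$$\Big\|h_0-\sum_{k=1}^K\lambda_kh_k\Big\|^2+K^{-1}|\lambda|^2. \tag{3.2}$$
Comparison with the zero vector gives $\sum_k|\lambda_k|\le CK$.

Let $\delta_n$ be the first term of (3.2). Under $P$, the products $h_k$, $k\ge1$, span a dense subspace of $\mathcal N$. This follows from $L^2$ approximation of each factor, independence of the two factors, and (3.1). Comparing $\lambda$ with fixed finitely supported vectors therefore gives
$$\limsup_{n\to\infty}\delta_n\le\delta_{\rm e}. \tag{3.3}$$
If $P_n=P$, then also $\delta_n\ge\delta_{\rm e}$, so $\delta_n\to\delta_{\rm e}$.

To treat both scales, let $\beta_n$ be either $b_n$ or $1$, and put $y=K\beta_n/\sqrt n$. Note that $K^Cy\to0$ for every $C$. By Lemma 3.1, outside an event of probability at most $CK^3e^{-cK\beta_n^2}$, the variable $F_n(\xi_n)$ and all the averages
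$$\overline{u_k},\quad\overline{v_k},\quad\overline{h_k},\quad\overline{h_j(h_k\circ\sigma^i)}\qquad(j,k\le K,\ |i|\le2(K+m))$$
are within $y$ of their means. The logarithm of this probability bound, divided by $\beta_n^2$, tends to $-\infty$. We may therefore ignore the exceptional event.

Almost surely at most $m+1$ observations share a value. Hence the proportion of observations between $\hat\xi_{np}$ and $\xi_n$ is at most $y+(m+1)/n$. It follows that $|\hat\Gamma_{jk}-\Gamma_{jk}|\le CKy$. The inverse of $\Gamma+K^{-1}\mathrm{Id}$ has norm at most $K$, so $|\hat\lambda-\lambda|\le K^Cy$. Consequently
$$\hat p=p+\sum_k\lambda_k\overline{h_k}+O(K^Cy^2),$$
and the remainder is $o(\beta_n/\sqrt n)$.

Fix $z\in\mathbb R$ and let $x_n=\xi_n+z\beta_n/\sqrt n$. Then $\tilde\xi_{np}\le x_n$ if and only if $F_n(x_n)\ge\hat p$, and
$$F_n(x_n)-\hat p=\overline{g_n}+\frac{\beta_n}{\sqrt n}\big(f(\xi_p)z+o(1)\big), \tag{3.4}$$
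where $g_n=I(X_0\le x_n)-P_n(X_0\le x_n)-\sum_k\lambda_kh_k$. We have $\|g_n\|^2=\delta_n+o(1)$ and $|g_n|\le CK$, and the shifts of $g_n$ are $CK$-dependent. Summing the cumulant series with Lemma 3.1 gives, for each real $a$,
$$\frac1{\beta_n^2}\log E\exp\{a\beta_n\sqrt n\,\overline{g_n}\}=\frac{a^2\delta_n}2+o(1). \tag{3.5}$$

Take $\beta_n=b_n$. Chernoff's inequality and (3.3)–(3.5), with $z=-r$ and with $z\uparrow r$, give the moderate deviation upper bounds. If $P_n=P$ and $\delta_{\rm e}>0$, the Gärtner–Ellis theorem [4] gives the matching lower bound.

Take $\beta_n=1$. Along any subsequence on which $\delta_n\to\delta$, (3.4) and (3.5) show that $\sqrt n(\tilde\xi_{np}-\xi_n)$ converges in law to $N(0,\delta/f^2(\xi_p))$. Together with (3.3), this proves the remaining assertions. ∎

**Proof of Theorem 2.2:** Lemma 3.2(b) with $\psi(x)=I(x\le\xi_p)-p$ gives $\tau\perp\mathcal N$ with $\langle\tau,\eta_0\rangle=p(1-p)$. Hence $\delta_{\rm e}>0$.

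By (2.1), $\delta_{\rm e}$ is the squared norm of the projection of $\eta_0$ on $\mathcal N^\perp$. Given $\gamma>0$, we can therefore choose $\tau\in\mathcal T_0$ with
$$\langle\tau,\eta_0\rangle=f(\xi_p),\qquad\|\tau\|^2\le f^2(\xi_p)/\delta_{\rm e}+\gamma .$$
By (a) and (b), $Q_t\in B_\varepsilon$ for small $t$, and $\xi_p(Q_t)=\xi_p-t+o(t)$.

We now use the change of measure argument of Bahadur [2]; see also [15]. Let $r'>r$ and $t_n=r'b_n/\sqrt n$. One of the events $\{T_n\ge\xi_p\}$ and $\{T_n\le\xi_p\}$ has $P$-probability at least $1/2$. For large $n$, the first forces an error of at least $rb_n/\sqrt n$ under $Q_{t_n}$, and the second does so under $Q_{-t_n}$. By (c),
$$b_n^{-2}\log Z_n(\pm t_n)\to-r'^2\|\tau\|^2/2\quad\text{in $P$-probability}.$$
Thus $\liminf_nR_n^\varepsilon(T_n)\ge-r'^2\|\tau\|^2/2$. Let $r'\downarrow r$ and $\gamma\downarrow0$.

By (c) again, the family $Q_{a/\sqrt n}$, $a\in\mathbb R$, is locally asymptotically normal with information $\|\tau\|^2$. The local asymptotic minimax theorem [19, Theorem 3.11.5] bounds $\liminf_n\Omega_n^\varepsilon(T_n)$ below by the mean of $\omega$ under $N(0,\|\tau\|^{-2})$. Let $\gamma\downarrow0$. ∎

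**Proof of Theorem 2.3:** (i) Equality holds exactly when $\eta_0\perp\mathcal N$. For centered $u,v$ as in the definition of $\mathcal N$, $m$-dependence gives
$$\langle\eta_0,uv\rangle=E[(\eta_1+\dots+\eta_m)uv].$$
The past and the future are independent. So a square integrable function of both is orthogonal to all such products if and only if it is additive.

(ii) Let $U_i$ be independent and uniform on $\mathbb R/\mathbb Z$. Choose an isomorphism $\Psi$ of probability spaces from $(\mathbb R/\mathbb Z)^{m+1}$ to $(\mathbb R,F)$ that maps $\{u_0+u_1\in[0,p]\}$ onto $(-\infty,\xi_p]$, up to null sets. Put $X_i=\Psi(U_i,\dots,U_{i+m})$. The $\eta_i$ are independent, so $\delta^*=p(1-p)$. In $L^2$ we have a Fourier expansion
$$\eta_m=\sum_{k\ne0}c_ke^{2\pi\mathrm ikU_m}e^{2\pi\mathrm ikU_{m+1}} .$$
Here $U_m$ is a function of $X_0$, and $U_{m+1}$ is a function of $X_{m+1}$. By (3.1), $\delta_{\rm e}=0$.

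Choose a finite combination $h\in\mathcal N$ of centered rectangle products with $\|\eta_0-h\|^2<\gamma$. Partition $\mathbb R$ at $\xi_p$ and at the endpoints occurring in $h$. Replace each $X_i$ independently by a draw from $F$ with probability $\epsilon$, and otherwise by a draw from $F$ conditioned on the cell of $X_i$. The new law has marginal $F$, has independent $\eta_i$, and satisfies (R) by Remark 2. With $h$ recentered under the new law, $\|\eta_0-h\|^2$ is continuous in $\epsilon$. It is therefore below $\gamma$ for small $\epsilon>0$. ∎

## 4. PROOF OF LEMMA 3.2

We first construct curves in $\mathcal M_m$ by inserting signed words into $P$. We then show that their scores are dense in $\mathcal N^\perp$. Imposing independence algebraically and checking positivity afterwards goes back to Aaronson, Gilat, Keane and de Valk [1]. Our positivity induction is of the kind used for polymer models [17], and the insertions resemble tangent vectors to matrix product states [7].

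Integrals over words are taken with respect to powers of $F$, and identities between densities hold almost everywhere. Let $P_-$ and $P_+$ be the laws of the left and right half-lines.

A *cut version* $P'$ of $P$ is obtained by splitting $\mathbb Z$ into intervals and taking the product of their laws. Suppose there are $j$ cuts, all among the bonds $(i,i+1)$ with $0\le i\le\ell$. Then
$$\Big|\log\frac{dP'}{dP}\Big|\le Cj,\quad\text{and }\log\frac{dP'}{dP}\text{ is uniformly within }C\theta^k\text{ of a function of }X_{1-k},\dots,X_{\ell+k}. \tag{4.1}$$
Indeed, on that window the density is the product of $\pi$ over the pieces divided by $\pi$ of the whole word. By (R), its logarithm is bounded by $Cj$ and changes by $O(\theta^k)$ when $k$ increases by one. In particular, (4.1) applies to $\varrho=dP/d(P_-\otimes P_+)$.

A *cluster* is a nonempty finite set of integers whose consecutive elements differ by at most $m$. For a finite set $S$, let $\mathcal Z_S\subset L^2(F^{\otimes S})$ consist of the functions with integral zero in each variable.

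### Step 1. Exactly m-dependent perturbations

For bounded functions $h,g$ of words of fixed lengths, write
$$\pi[h|x|g]=\iint h(w)\,\pi(wxw')\,g(w')\,dw\,dw' .$$
By $m$-dependence,
$$\int\pi[h|xyz|g]\,dy=\pi[h|x|1]\;\pi[1|z|g]\qquad(|y|=m). \tag{4.2}$$

A *rule* of length $\ell$ is a triple $(g,\zeta,h)$, where $g,h$ are as above and $\zeta$ is a bounded element of $\mathcal Z_S$ for a cluster $S$ with endpoints $1$ and $\ell$. We regard $\zeta$ as a function of words of length $\ell$. Given finitely many rules $(g_\alpha,\zeta_\alpha,h_\alpha)$ of lengths $\ell_\alpha\le\ell_*$, define
$$q_t(x)=\sum t^k\,\pi[1|x_0|g_{\alpha_1}]\,\zeta_{\alpha_1}(y_1)\,\pi[h_{\alpha_1}|x_1|g_{\alpha_2}]\cdots\zeta_{\alpha_k}(y_k)\,\pi[h_{\alpha_k}|x_k|1]. \tag{4.3}$$
The sum runs over $k\ge0$, the types $\alpha_1,\dots,\alpha_k$, and the factorizations $x=x_0y_1x_1\cdots y_kx_k$ with $|y_i|=\ell_{\alpha_i}$. The words $x_i$ may be empty, and the term with $k=0$ is $\pi(x)$.

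Integrating the first or last letter annihilates every term in which that letter belongs to some $y_i$. The remaining terms sum to $q_t$ of the shorter word.

Next integrate $m$ consecutive letters. If they meet some $y_i$, they contain a point of its cluster, and the term vanishes. All other terms factor by (4.2). Hence
$$\int q_t(xyz)\,dy=q_t(x)\,q_t(z)\qquad(|y|=m).$$
Since $q_t(\emptyset)=1$, these functions are the densities of a law $Q_t\in\mathcal M_m$ as soon as they are all positive.

### Step 2. Positivity and the likelihood expansion

In this step constants may depend on the rules. Fix an infinite word. Let $x^j$ denote its first $j$ letters and $x^{j,n}$ its letters $j+1,\dots,n$. For complex $t$, put $Z_n=q_t(x^n)/\pi(x^n)$.

Let $\pi(x^j)Y_j^\alpha$ be the sum of those terms of $q_t(x^j)$ whose last insertion has type $\alpha$ and ends at $j$, with the final factor $\pi[h_\alpha|\emptyset|1]$ omitted. Set
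$$B_\alpha(j,z)=\frac{\pi(x^j)\,\pi[h_\alpha|z|1]}{\pi(x^jz)}=\frac{\pi(x^j)\pi(z)}{\pi(x^jz)}\int h_\alpha(w)\frac{\pi(wz)}{\pi(z)}\,dw .$$
By (R),
$$|B_\alpha(j,z)|\le C,\qquad|B_\alpha(j,zw)-B_\alpha(j,z)|\le C\theta^{|z|}. \tag{4.4}$$
Sorting terms by their last insertion gives
$$Z_n=1+\sum_{j\le n}\sum_\alpha Y_j^\alpha B_\alpha(j,x^{j,n}) \tag{4.5}$$
and, with $i=n-\ell_\alpha\ge0$,
$$Y_n^\alpha=t\,\zeta_\alpha(x^{i,n})\int g_\alpha(w)\frac{\pi(x^iw)}{\pi(x^n)}\Big(1+\sum_{j\le i}\sum_\beta Y_j^\beta B_\beta(j,x^{j,i}w)\Big)dw . \tag{4.6}$$
Put $W_n=\sum_{j\le n}\theta^{n-j}\sum_\alpha|Y_j^\alpha|$. Since $\pi(x^i)/\pi(x^n)\le C$ in (4.6), we obtain
$$|Z_n-Z_{n-1}|\le CW_n,\qquad W_n\le\theta W_{n-1}+C|t|\max_{(n-\ell_*)_+\le i<n}(|Z_i|+W_i).$$

We claim that, for a large constant $A$ and all sufficiently small $|t|$,
$$W_n\le A|t||Z_n|,\qquad|Z_n/Z_{n-1}-1|\le(1-\theta)/2\qquad(n\ge1). \tag{4.7}$$
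We have $Z_0=1$ and $W_0=0$. If the claim holds before $n$ and $A|t|\le1$, then for large $A$,
$$W_n\le(\theta A+C2^{\ell_*})|t||Z_{n-1}|\le\tfrac{1+\theta}2A|t||Z_{n-1}| .$$
This gives the second inequality in (4.7) once $CA|t|\le(1-\theta)/2$. Then $|Z_n|\ge\frac{1+\theta}2|Z_{n-1}|$, which gives the first.

Thus $q_t>0$ for all words and all small real $t$. Moreover, $Z_n/Z_{n-1}$ is analytic and bounded on a disc that does not depend on $n$. On a smaller disc, Cauchy's estimates give
$$Z_n/Z_{n-1}=1+td_n+t^2d_n'(t),\qquad|d_n|+|d_n'(t)|\le C. \tag{4.8}$$
For real $t$, $Z_n$ is a $P$-martingale, so $d_n$ and $d_n'(t)$ are martingale differences.

The *score* of a rule $(g,\zeta,h)$ of length $\ell$ is
$$e^-\,\zeta(X_1,\dots,X_\ell)\,e^+\,\frac{d(P_-\otimes F^{\otimes\ell}\otimes P_+)}{dP}, \tag{4.9}$$
where $e^-=E[g(X_1,\dots)\mid X_i,i\le0]$ and $e^+=E[h(\dots,X_\ell)\mid X_i,i>\ell]$. By (4.1), it is uniformly within $C\theta^k$ of a function of $X_{-k},\dots,X_k$. By (3.1), it defines an element of $H$. Let $\mathcal T_0$ be the span of all scores, and let $\tau$ be the sum of the scores of the rules used in (4.3).

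The conditional expectation of (4.9) given an interval of coordinates is zero unless that interval contains $[1,\ell]$. In the latter case it is the corresponding linear coefficient in (4.3), divided by $\pi$. Therefore
$$\sum_{i\le n}d_i=\partial_tZ_n|_{t=0}=\sum_{j\in\mathbb Z}E(\tau\circ\sigma^j\mid X_1,\dots,X_n)=\sum_{j=1}^n\tau\circ\sigma^j+O(1). \tag{4.10}$$
This proves the derivative formula in (a). The rest of (a) and (b) is immediate from (4.3), using the rule $(1,\psi,1)$ for the last assertion.

By (4.10), $n^{-1}\sum_{i\le n}Ed_i^2\to\|\tau\|^2$. In the expression for $d_n$ obtained from (4.5), the terms with $j\le n-k$ contribute $O(\theta^k)$ by (4.4). By (4.6) and (R), each other term changes by $O(\theta^k)$ if all but the last $2k$ letters are deleted. So $d_n$ is uniformly within $Ck\theta^k$ of a function of those letters. Now $m$-dependence gives $\operatorname{Var}(\sum_{i\le n}d_i^2)=o(n^2)$, and hence $n^{-1}\sum_{i\le n}d_i^2\to\|\tau\|^2$ in probability.

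Take logarithms in (4.8) and sum. Since $\sum_{i\le n}d_i'(t_n)=O_P(\sqrt n)$, the martingale central limit theorem yields (c) with $\Delta_n=n^{-1/2}\sum_{i\le n}d_i$.

Finally, differentiating $\operatorname{Cov}_{Q_t}(u,v)=0$ shows that $\mathcal T_0\perp\mathcal N$. It remains to prove density.

### Step 3. Replacing a half-line by finitely many coordinates

From now on constants depend only on $P$ and $m$. Fix $L\ge1$, and let $E_k$ denote conditional expectation given $X_{1-k},\dots,X_0$. Consider the Hilbert space of $\rho\in L^2(P_-)$ with
$$\|\rho\|_*^2=\|E_L\rho\|_2^2+\sum_{k>L}\theta^{L-k}\|E_k\rho-E_{k-1}\rho\|_2^2<\infty .$$
It satisfies
$$\|\rho\|_2\le\|\rho\|_*,\qquad\|\rho-E_{L+k}\rho\|_2\le\theta^{k/2}\|\rho\|_*. \tag{4.11}$$
By (4.1), for almost every future $z$,
$$\|\varrho(\cdot,z)\|_*\le C,\qquad\|\varrho(\cdot,z)-E_L\varrho(\cdot,z)\|_*\le C\theta^L .$$

Let $V^-$ be the closed span, in this space, of the functions
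$$E(g\mid X_i,i\le0)=\int\varrho(\cdot,z)g(z)\,P_+(dz),$$
where $g\in\mathcal L$ depends on positive coordinates. The component of $\varrho(\cdot,z)$ orthogonal to $V^-$ integrates to zero against every such $g$. Hence
$$\varrho(\cdot,z)\in V^-\quad\text{for almost every }z. \tag{4.12}$$
We can thus choose finitely many $*$-orthonormal functions $e_\alpha=E(g_\alpha\mid X_i,i\le0)$, with $e_0=g_0=1$, such that the projection $\Pi$ on their span satisfies
$$\int\|\varrho(\cdot,z)-\Pi\varrho(\cdot,z)\|_*^2\,P_+(dz)\le\theta^{2L}.$$

Let $J^-$ be the $L^2(P_-)$-adjoint of $\Pi E_L$. Explicitly,
$$J^-\varphi=\sum_\alpha E(\varphi g_\alpha)\,E_Le_\alpha . \tag{4.13}$$
This is a bounded function of the last $L$ coordinates. The operator has three properties.

* **(J1)** If $\varphi$ depends only on $\{X_i,i\le-m\}$, then $J^-\varphi=E\varphi$. Indeed, $E(\varphi g_\alpha)=E\varphi\,Ee_\alpha$, and $Ee_\alpha=0$ for $\alpha\ne0$.
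* **(J2)** The form $E[(J^-\varphi-\varphi)\chi]$, for $\varphi\in L^2(P_-)$ and $\chi\in L^2(P_+)$, has kernel $\Pi E_L\varrho-\varrho$. Its norm in $L^2(P_-\otimes P_+)$ is at most $C\theta^L$.
* **(J3)** The adjoint of $J^-$ is a contraction from $\|\cdot\|_2$ to $\|\cdot\|_*$.

Condition (R) is invariant under time reversal, so we obtain $V^+$ and $J^+$ in the same way. Write $J_a^-$ and $J_b^+$ for the translates acting on functions of $\{X_i,i<a\}$ and $\{X_i,i>b\}$.

### Step 4. Localizing an element of $\mathcal N^\perp$

Let $s\in\mathcal N^\perp$ have norm one, and put $D(h)=\langle s,h\rangle$. This functional is shift invariant and vanishes on constants. For $u,v\in\mathcal L$ lying on opposite sides of a gap of $m$ sites,
$$D(uv)=D(u)\,Ev+Eu\,D(v). \tag{4.14}$$
Take $\ell>2m$ and $L=M\ell$, where the integer $M$ will be fixed in Step 5.

A *monomial* is a product $\varphi=\prod_{i\in S'}\varphi_i(X_i)$, where $S'$ is finite and each $\varphi_i$ is bounded and $F$-centered. Monomials are total in $L^2(P)$ and in $H$. Subscripts such as $\varphi_{<a}$ and $\varphi_{[a,b]}$ denote partial products. Call $S=S'\cap[1,\ell]$ the *pattern* of $\varphi$.

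Let $R_S$ be the operator that centers the coordinates in $S$ and integrates the other coordinates of $[1,\ell]$, both with respect to $F$. It fixes the monomials with pattern $S$ and annihilates the others. For $1\le a\le b\le\ell$, define
$$\Lambda_{a,b}(\varphi)=D\big(J_a^-\varphi_{<a}\cdot\varphi_{[a,b]}\cdot J_b^+\varphi_{>b}\big),\qquad\nu=\sum_{S\subset[1,\ell]}\ \sum_{\mathsf c}\Lambda_{\min\mathsf c,\max\mathsf c}\circ R_S, \tag{4.15}$$
where $\mathsf c$ runs over the maximal clusters of $S$.

We need a norm for such functionals. If $\mu(\varphi)=E(\tau\varphi)$, let $\epsilon_k(\tau)$ be the $L^2$ distance from $\tau$ to the functions of $\{X_i:-L-k<i\le\ell+L+k\}$, and set
$$N(\mu)=\|\tau\|_2+\sup_{k\ge0}\theta^{-k/2}\epsilon_k(\tau).$$
Telescoping over these windows and using (3.1) gives
$$\|\tau\|\le C\sqrt L\,\|\tau\|_2+C\sum_{k\ge0}\sqrt{L+k}\,\epsilon_k(\tau)\le C\sqrt L\,N(\mu). \tag{4.16}$$
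When $N(\mu)<\infty$, the exponential tails also justify $\langle\tau,h\rangle=\sum_j\operatorname{Cov}(\tau,h\circ\sigma^j)$ for $h\in\mathcal L$. By (4.1), computing $N(\mu)$ from the density of $\mu$ under a version with $j\ge1$ cuts changes it by a factor of at most $e^{Cj}$.

**Claim.** *We have $\nu(\varphi)=E(\tau_\ell\varphi)$ for some $\tau_\ell$ in the closure of $\mathcal T_0$.*

Let $\mathsf c'\subset[1,\ell]$ be a cluster with endpoints $a',b'$. Consider a functional whose density under $P_-\otimes F^{\otimes[a',b']}\otimes P_+$ lies in the Hilbert tensor product
$$V^-\otimes\mathcal Z_{\mathsf c'}\otimes V^+ . \tag{4.17}$$
Finite sums of the products $e^-\zeta e^+$ from (4.9) are dense in this space. By (4.11) and (4.16), the $P$-density of the functional therefore lies in the closure of $\mathcal T_0$. We show that $\nu$ is a finite sum of such functionals.

The indicator that a cluster $\mathsf c$ with endpoints $a,b$ is a maximal cluster of $S$ equals
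$$I(S\cap[a,b]=\mathsf c)\Big(1-\sum_{a'}I(S\cap[a',a)=\{a'\})\Big)\Big(1-\sum_{b'}I(S\cap(b,b']=\{b'\})\Big),$$
where $\max(1,a-m)\le a'<a$ and $b<b'\le\min(\ell,b+m)$. So $\nu(\varphi)$ is a signed sum of terms
$$I(S\cap[a',b']=\mathsf c')\,\Lambda_{a,b}(\varphi),$$
where now $a'\le a$, $b'\ge b$, and $\mathsf c'=\mathsf c\cup\{a',b'\}$ is a cluster.

By (4.13), each such term is a finite sum of products of a left, a middle and a right factor. By (3.1) and (4.1), the middle factor has a kernel in $\mathcal Z_{\mathsf c}$. If $a'=a$, the left factor has kernel $e_\alpha\in V^-$. If $a'<a$, translate so that $a'=1$. The left factor is then $E[\varphi_{\le0}\,\varphi_1(X_1)\,g]$, where $g$ is a translate of $g_\alpha$. Its kernel is the centered version of
$$x\longmapsto\int\varrho(\cdot,z)g(z)\,P_+(dz\mid z_1=x).$$
By (4.12), this is a bounded $V^-$-valued function, so the kernel lies in $V^-\otimes\mathcal Z_{\{a'\}}$. The right factor is treated symmetrically. The product belongs to (4.17), which proves the claim.

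### Step 5. The bound $\|\tau_\ell\|=O(\ell)$

Cut $P$ just before $a$ and just after $b$. By (3.1) and (4.1), the restriction of $D$ to the window $[a-L,b+L]$ has a density under this cut version with $L^2$ norm at most $C\sqrt L$. The density of $\Lambda_{a,b}$ is obtained by applying the adjoints of $J_a^-$ and $J_b^+$ to its outer variables. So (J3) and (4.11) give
$$N(\Lambda_{a,b})\le C\sqrt L. \tag{4.18}$$
Each $R_S$ is an orthogonal projection under $P^\#=P_-\otimes F^{\otimes\ell}\otimes P_+$, and it preserves the windows defining $N$. Hence
$$N(\nu)\le e^{C\ell}\sqrt L. \tag{4.19}$$

To remove the exponential factor, we compare $\nu$ with a simpler functional. For a monomial of pattern $S$, put
$$\nu^0(\varphi)=\Lambda_{a,b}(\varphi),\qquad a=\min(S\cup\{m+1\}),\quad b=\max(S\cup\{\ell-m\}).$$
There are only $(m+1)^2$ possible pairs $(a,b)$. The operator that selects a given pair acts only on the first and last $m$ coordinates of $[1,\ell]$. It is an orthogonal projection under the cut version that isolates these $2m$ coordinates, and that version has $2m+2$ cuts. Thus (4.18) gives
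$$N(\nu^0)\le C\sqrt L. \tag{4.20}$$

By (J1), $\nu$ and $\nu^0$ agree on patterns with at most one maximal cluster. Suppose $S$ has maximal clusters $\mathsf c_1<\dots<\mathsf c_k$ with $k\ge2$. Put
$$\chi_1=\varphi_{\le0}\,\varphi_{\mathsf c_1},\qquad\hat\chi_1=(J^-_{\min S}\varphi_{\le0})\,\varphi_{\mathsf c_1},\qquad\chi_k=\varphi_{\mathsf c_k}\,\varphi_{>\ell},\qquad\hat\chi_k=\varphi_{\mathsf c_k}\,(J^+_{\max S}\varphi_{>\ell}),$$
and $\chi_j=\hat\chi_j=\varphi_{\mathsf c_j}$ for $1<j<k$. From (J1), (4.14) and $m$-dependence,
$$\nu(\varphi)=\sum_iD(\hat\chi_i)\prod_{j\ne i}E\chi_j,\qquad\nu^0(\varphi)=\sum_iD(\hat\chi_i)\prod_{j\ne i}E\hat\chi_j . \tag{4.21}$$

The difference is a sum of at most $2k$ tensor products. Each contains one of the factors $E(\hat\chi_1-\chi_1)$ and $E(\hat\chi_k-\chi_k)$. Under $P^\#$, the factor belonging to $\mathsf c_j$ has a kernel whose $L^2$ norm is at most $e^{C(1+\operatorname{diam}\mathsf c_j)}$, with two modifications. The factor containing $D$ carries an extra $\sqrt L$, by (3.1) and (J3). The difference factor carries an extra $\theta^L$, by (J2).

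Multiplying these bounds and summing over the $2^\ell$ patterns, we find that the $P$-density $\tau'$ of $\nu-\nu^0$ satisfies
$$\|\tau'\|_2\le e^{C\ell}\sqrt L\,\theta^L .$$
On the other hand, (4.19) and (4.20) give $\epsilon_k(\tau')\le e^{C\ell}\sqrt L\,\theta^{k/2}$. Since $\epsilon_k(\tau')\le\|\tau'\|_2$, we may use the geometric mean of the two bounds in (4.16). This yields
$$\|\tau'\|\le e^{C\ell}L\,\theta^{L/2}.$$

The constants do not depend on $\ell$ or $L$. Fix $M$ so large that $e^C\theta^{M/2}<1$. Then $\|\tau'\|_2$ and $\|\tau'\|$ tend to zero as $\ell\to\infty$. Together with (4.16) and (4.20), this proves
$$\|\tau_\ell\|_2=O(\sqrt\ell),\qquad\|\tau_\ell\|=O(\ell). \tag{4.22}$$

### Step 6. Conclusion

Fix a nonconstant monomial $\varphi$. Since $E\tau_\ell=\nu(1)=0$,
$$\langle\tau_\ell,\varphi\rangle=\sum_j\nu(\varphi\circ\sigma^j).$$
A translate whose support misses $[1,\ell]$ contributes zero. A translate supported in $[1,\ell]$ contributes $D(\varphi)$, by (J1) and (4.14). The number of other translates is bounded independently of $\ell$, and each contributes $O(\sqrt\ell)$ by (4.22). Therefore
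$$\langle\tau_\ell/\ell,\varphi\rangle\to D(\varphi)=\langle s,\varphi\rangle .$$
The vectors $\tau_\ell/\ell$ are bounded in $H$ and the monomials are total, so $\tau_\ell/\ell\to s$ weakly. Closed subspaces are weakly closed, so the claim of Step 4 places $s$ in the closure of $\mathcal T_0$. Thus $\mathcal T_0$ is dense in $\mathcal N^\perp$. ∎
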